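# A Short Analysis of the Balls Algorithm for Clustering Aggregation

Claude

*Autonomous unpublished manuscript*

Gionis, Mannila, and Tsaparas proved that their Balls algorithm is a 3-approximation for correlation clustering with distances that obey the triangle inequality, and hence for clustering aggregation. We give a short proof of this theorem, for the same algorithm and for every choice of centers. One elementary inequality accounts both for the edges inside a cluster and for the edges that leave it, and the optimal clustering is never examined. We also extend the argument to every value of the algorithm's parameter, with matching examples.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Approximation algorithms, Clustering aggregation, Correlation clustering

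## 1. INTRODUCTION

Different clusterings of the same data rarely coincide, and *clustering aggregation* asks for the best compromise between them. The input can be summarized by a distance: for each pair of objects, the fraction of the clusterings that separate it. Keeping a pair together costs its distance, and separating it costs one minus its distance. The Balls algorithm of [Gionis et al. 2007] repeatedly picks a center and examines the ball of radius $1/2$ around it. The ball becomes a cluster if its points are on average within $1/4$ of the center, and otherwise the center is left alone. The main theorem of that paper says that the result costs at most three times the optimum.

As an example of the difficulty, place $u$ and $v_1$ at position $0$ on a line, $v_2$ at $0.5$, and $w$ at $0.6$. With center $u$ the algorithm forms the cluster $\{u,v_1,v_2\}$. It pays $0.9$ for the pair $(v_2,w)$, where the opposite decision costs $0.1$. So the factor 3 does not hold pair by pair. It does hold for the three pairs at $w$ together, which cost $1.7$ against an unavoidable $0.9$.

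Grouping the pairs in this way is an idea of [Charikar et al. 2005], and the original proof also uses it. That proof then divides the groups into six cases. We observe that all groups have the same form. Whether $w$ is inside or outside the ball, the algorithm pays at most $1/2$ for $(u,w)$. For any $v$ in the ball, its payments for $(v,w)$ and $(u,w)$ differ by at most the distance from $u$ to $v$. Nothing else about $w$ is needed.

This note makes two contributions.

—We prove the 3-approximation theorem from this observation and one inequality about three real numbers.

—We show that the same argument gives the exact approximation ratio when $1/4$ is replaced by any $\alpha\in(0,1/2)$.

Sections 2 and 3 state the problem and the algorithm, and Section 4 contains the proofs. Section 5 compares them with earlier work, and Section 6 concludes.

## 2. DESCRIPTION OF THE FRAMEWORK

Let $V$ be a finite set with symmetric distances $X_{ij}\in[0,1]$ that satisfy $X_{ii}=0$ and the triangle inequality. Distinct objects may be at distance zero. An *edge* is an unordered pair of distinct objects. Given a partition $\mathcal C$ of $V$, put

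$$
c_{ij}=\begin{cases}X_{ij}&\text{if } i \text{ and } j \text{ are in the same cluster},\\ 1-X_{ij}&\text{otherwise.}\end{cases}
$$

In particular, $c_{ii}=0$.

**Problem 1 (Correlation clustering).** *Find a partition $\mathcal C$ of $V$ minimizing $d(\mathcal C)=\sum_{\{i,j\}}c_{ij}$, where the sum is over all edges.*

Clustering aggregation is a special case. Given $m$ clusterings, let $X_{ij}$ be the fraction of them that separate $i$ from $j$. A clustering that separates $i$ from $k$ must separate $j$ from one of the two, so the triangle inequality holds. The total number of pairwise disagreements between $\mathcal C$ and the given clusterings is $m\cdot d(\mathcal C)$.

Write OPT for the minimum of $d$. On each edge every partition pays either $X_{ij}$ or $1-X_{ij}$, so

$$
\mathrm{OPT}\ \ge\ L:=\sum_{\{i,j\}}\min\{X_{ij},\,1-X_{ij}\}.
$$

## 3. THE ALGORITHM

**The Balls algorithm:** The algorithm has a parameter $\alpha$ and maintains the set $U$ of unclustered objects, initially $V$. While $U$ is nonempty, it picks a center $u\in U$ and forms

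$$
B=\{i\in U\setminus\{u\} : X_{ui}\le 1/2\}.
$$

If $\sum_{i\in B}X_{ui}\le\alpha|B|$, the ball is *accepted* and the new cluster is $C=B\cup\{u\}$. This includes the case $B=\emptyset$. Otherwise the ball is *rejected* and the new cluster is $C=\{u\}$. In both cases $C$ is removed from $U$.

Gionis et al. sort the objects once, by increasing total distance to all other objects, and pick the centers in that order. Our upper bounds, like theirs, hold for any choice of centers.

## 4. THEORETICAL ANALYSIS

### 4.1 The approximation ratio for $\alpha=1/4$

Define the *surplus* of an edge on which the algorithm pays $c$ to be

$$
s(c)=3\min\{c,\,1-c\}-c=\min\{2c,\ 3-4c\}.
$$

The surpluses of all edges add up to $3L-d(\mathcal C)$, and we want this sum to be nonnegative. We begin with the one inequality that we need.

**Lemma 1.** *For every $a\in[0,1/2]$ there is a number $\lambda\ge0$, depending only on $a$, such that*

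$$
s(c)\ge\lambda(1-4x)\qquad\text{whenever } c\ge0 \text{ and } |c-a|\le x\le 1/2 .
$$

*Proof.* If $a\le1/4$, then $0\le c\le3/4$, so $s(c)\ge0$ and $\lambda=0$ works. If $a>1/4$, then $\lambda=2a$ works, because

$$
\begin{aligned}
2c&\ \ge\ 2a-2x&&=\ 2a(1-4x)+2x(4a-1),\\
3-4c&\ \ge\ 3-4a-4x&&=\ 2a(1-4x)+(1-2a)(3-4x),
\end{aligned}
$$

and the last term in each line is nonnegative. □

**Theorem 1** [Gionis et al. 2007]. *With $\alpha=1/4$ and any choice of centers, the output $\mathcal C$ of Balls satisfies $d(\mathcal C)\le 3L\le3\,\mathrm{OPT}$.*

*Proof.* An iteration *settles* the edges that have both ends in $U$ and at least one end in the new cluster $C$. Every edge is settled exactly once. It therefore suffices to show that the edges settled in one iteration have nonnegative total surplus.

**Rejected balls:** The settled edges are $\{u,j\}$ for $j\in U\setminus\{u\}$. If $j\notin B$, then $c_{uj}<1/2$ and the surplus is nonnegative. If $j\in B$, then $c_{uj}=1-X_{uj}\ge1/2$ and the surplus is $4X_{uj}-1$. These numbers have a positive sum over $B$, since the ball was rejected.

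**Accepted balls:** Fix any $j\in U$, inside or outside $C$. Since $j\in C$ exactly when $X_{uj}\le1/2$, we have $c_{uj}\le1/2$. Every $i\in C$ is in the same cluster as $u$, so

$$
|c_{ij}-c_{uj}|=|X_{ij}-X_{uj}|\le X_{ui}\le 1/2 .
$$

Lemma 1, with $a=c_{uj}$, $c=c_{ij}$ and $x=X_{ui}$, now gives

$$
S_j:=\sum_{i\in C}s(c_{ij})\ \ge\ \lambda\sum_{i\in C}(1-4X_{ui})\ \ge\ 0,
$$

where the last step holds because the ball was accepted and $X_{uu}=0$. An edge leaving $C$ occurs in one of the sums $S_j$, an edge inside $C$ occurs in two, and the terms with $i=j$ are $s(0)=0$. Hence the settled edges have total surplus

$$
\sum_{j\in U\setminus C}S_j+\frac12\sum_{j\in C}S_j\ \ge\ 0. \qquad\square
$$

### 4.2 Other values of $\alpha$

The proof of the main theorem is complete. The original analysis also yields a bound for other values of $\alpha$, and we now check that the shorter argument loses nothing there.

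**Theorem 2.** *For $0<\alpha<1/2$, let*

$$
\rho=\max\left\{\frac{1-\alpha}{\alpha},\ \frac{1+2\alpha}{1-2\alpha}\right\}.
$$

*With any choice of centers, the output $\mathcal C$ of Balls satisfies $d(\mathcal C)\le\rho L\le\rho\,\mathrm{OPT}$. No constant smaller than $\rho$ bounds the approximation ratio, even when the centers are ordered by total distance.*

*Proof.* **Upper bound:** Repeat the proof of Theorem 1 with $s(c)=\rho\min\{c,1-c\}-c$, which is again nonnegative on $[0,1/2]$. For a rejected ball and $j\in B$, the surplus is $(\rho+1)X_{uj}-1\ge X_{uj}/\alpha-1$, and these numbers have a positive sum.

For an accepted ball we need Lemma 1 with $\alpha-x$ in place of $1-4x$. By the choice of $\rho$,

$$
(1-2\alpha)\,s(c)\ \ge\ \min\{4\alpha c,\ 1+2\alpha-2c\}\qquad\text{for } 0\le c\le 1.
$$

If $a\le\alpha$, then $c\le\alpha+1/2$ and $\lambda=0$ works. If $a>\alpha$, then $\lambda=4a/(1-2\alpha)$ works, because

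$$
\begin{aligned}
4\alpha c&\ \ge\ 4\alpha(a-x)&&=\ 4a(\alpha-x)+4x(a-\alpha),\\
1+2\alpha-2c&\ \ge\ 1+2\alpha-2a-2x&&=\ 4a(\alpha-x)+(1-2a)(1+2\alpha-2x),
\end{aligned}
$$

and the last term in each line is nonnegative. The summation is unchanged.

**Lower bound:** Let $\varepsilon>0$ be small. Two objects at distance $\alpha+\varepsilon$ are separated by the algorithm. The ratio is $(1-\alpha-\varepsilon)/(\alpha+\varepsilon)$, which tends to the first term of $\rho$ as $\varepsilon\to0$.

For the second term, take points on a line, with distances truncated at 1, and fix an integer $K\ge2/\alpha$. Place $u$ at $0$, a set $P$ of $p$ objects at $\alpha$, a set $Q$ of $p$ objects at $1/2+\varepsilon$, and a set $Z$ of $Kp$ objects at $\alpha-1$.

The total distance from $u$ is less than $2p+(1-\alpha)Kp\le Kp$. Every object of $P\cup Q$ has total distance at least $Kp$, so $u$ precedes all of them. The set $Z$ is at distance more than $1/2$ from everything else and forms its own cluster. Thus the algorithm forms $P\cup\{u\}$ and pays $(1/2+\alpha-\varepsilon)p^2$ for the edges between $P$ and $Q$. The partition $\{Z,\{u\},P\cup Q\}$ costs $(1/2-\alpha+\varepsilon)p^2+O(p)$. Let $p\to\infty$ and then $\varepsilon\to0$. □

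## 5. RELATED WORK

Correlation clustering was introduced in [Bansal et al. 2004]. Charikar et al. [2005] used balls of radius $1/2$, with a test on the average distance, to round a linear program within a factor of 4. Accounting for one iteration at a time, fixing $j$ while $i$ ranges over the cluster, and applying the triangle inequality through the center all come from their analysis.

The closest work is [Gionis et al. 2007], to which the algorithm and the upper bounds in Theorems 1 and 2 are due. Our treatment of rejected balls is essentially theirs. They use $L$ as a benchmark in their experiments. The comparison with $L$ is also implicit in their proof, which never uses the transitivity of the optimal clustering.

Our proof differs in the accepted balls, which take up most of theirs. They treat inner and outgoing edges separately, and they sort the ball by distance from the center to handle the inner ones. For each kind of edge they introduce a threshold on $X_{uj}$, and then branch on whether the optimum joins $j$ to most of the objects under consideration. This gives six cases and, with the rejected balls, five ratios to balance. Here the sorting is replaced by counting inner edges twice, and the two kinds of edges become one because we work with payments rather than distances. Only the two cases of Lemma 1 remain. The number $\lambda$ there is an ordinary Lagrange multiplier for the acceptance test.

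Puleo and Milenkovic [2015] extend the rounding of Charikar et al. to more general weights. They use a common lemma to bound the linear programming cost of both kinds of edges, but they retain the sorting, the two thresholds, and the separate case analyses.

Other algorithms achieve better ratios for Problem 1. Random pivoting gives 2 in expectation [Ailon et al. 2008], and pivoting can be derandomized by choosing the pivots carefully [van Zuylen and Williamson 2009]. A combinatorial algorithm with ratio 1.6 appears in [Ostovari and Zarei 2023], and a rounding algorithm with ratio 1.5 in [Chawla et al. 2015]. Studying a multiple of a lower bound minus the cost, as our surplus does, is standard in that literature. Those analyses rely on random or specially chosen pivots, and they do not give the guarantee for Balls.

Recently, Davies et al. [2026] gave a constant-competitive online algorithm for the problem. They use a center and two large groups of points on a line to show that pivoting with a fixed radius fails under an adversarial order. Our second lower-bound example is of the same kind.

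## 6. CONCLUDING REMARKS

We gave a self-contained proof that Balls is a 3-approximation algorithm. It rests on the fact that, for a fixed object $j$, the payment $c_{ij}$ changes no faster than the distance as $i$ moves within a cluster. As a result, the surplus between $j$ and an accepted ball is at least a nonnegative multiple of the slack in the algorithm's own acceptance test. The same reasoning gives the exact ratio for every $\alpha\in(0,1/2)$, and shows that $\alpha=1/4$ is the best choice in the worst case.

## REFERENCES

Ailon, N., Charikar, M., and Newman, A. 2008. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM 55,* 5.

Bansal, N., Blum, A., and Chawla, S. 2004. Correlation clustering. *Machine Learning 56*, 89–113.

Charikar, M., Guruswami, V., and Wirth, A. 2005. Clustering with qualitative information. *Journal of Computer and System Sciences 71,* 3, 360–383. Preliminary version in *FOCS* 2003.

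Chawla, S., Makarychev, K., Schramm, T., and Yaroslavtsev, G. 2015. Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs. In *STOC*.

Davies, S., Moseley, B., and Newman, H. 2026. Online correlation clustering with metric weights. arXiv:2608.06566.

Gionis, A., Mannila, H., and Tsaparas, P. 2007. Clustering aggregation. *ACM Transactions on Knowledge Discovery from Data 1,* 1. Preliminary version in *ICDE* 2005.

Ostovari, M. and Zarei, A. 2023. Improved combinatorial approximations for weighted correlation clustering. arXiv:2310.09638.

Puleo, G. J. and Milenkovic, O. 2015. Correlation clustering with constrained cluster sizes and extended weights bounds. *SIAM Journal on Optimization 25,* 3. arXiv:1411.0547.

van Zuylen, A. and Williamson, D. P. 2009. Deterministic pivoting algorithms for constrained ranking and clustering problems. *Mathematics of Operations Research 34,* 3, 594–620.
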